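# Optimal approximations of nonlinear waves with deep neural networks in Sobolev time-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many weights a neural network needs to approximate solutions of two classes of nonlinear evolution equations in Bochner–Sobolev norms. The first class consists of quasilinear hyperbolic systems of constant multiplicity, such as the compressible Euler equations. The second is the cubic Schrödinger equation. Suppose that the solutions are bounded in $H^s(\mathbb T^d)$ and that the error norm costs $r$ space derivatives. Up to an arbitrarily small loss in the exponent, accuracy $\epsilon$ takes $\epsilon^{-d/(s-r)}$ weights at bounded depth and $\epsilon^{-d/(2(s-r))}$ weights at unrestricted depth. Both exponents are optimal, and they are those of the initial datum alone. The activation function is the Rectified Cubic Unit (ReCU).

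## 1 Introduction

Neural solvers for evolution equations often represent the whole solution $u(t,x)$ by one network, and the natural error norms then treat time and space differently. Abdeljawad and Grohs [2] studied approximation in such norms. For functions with $m$ derivatives, and an error involving $k$ time and $n$ space derivatives, their ReCU networks reach accuracy $\epsilon$ with $O(\epsilon^{-2(d+1)/(m-n-k)})$ weights. Shallow and random networks are treated in [1, 17]. For Sobolev balls it is now known that very deep networks halve the classical exponent [21, 24, 25].

These results use only the smoothness of the target. A hyperbolic solution with $H^s$ data has $s$ derivatives in $d+1$ variables, so smoothness alone leads to exponents with numerator $d+1$. For the Schrödinger equation the numerator is $d+2$. Neither equation smooths its data. On the other hand, a solution is determined by a function of $d$ variables, so one may ask whether the extra dimensions have to be paid for.

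Our main result, Theorem 4.1, shows that they do not. The optimal exponents are
$$\frac{d}{s-r}\ \text{ at bounded depth},\qquad \frac{d}{2(s-r)}\ \text{ at unrestricted depth}.$$
For hyperbolic systems, $r=n+k$ and we assume $d\ge2$, $s>d/2+2$. For the cubic Schrödinger equation, $r=n+2k$ and we assume $s>r\ge d/2-1$. The data need not be small.

The closest earlier results exploit characteristics or explicit solution formulas. They cover linear transport [12, 15], scalar conservation laws in one dimension [18], and waves with constant coefficients [10]. Other nonlinear equations have been treated by emulating time stepping [13, 19], where the total size grows with the number of steps. We know of no earlier determination of the optimal exponent for either class considered here.

The proof has two new parts. The first is a description of the entire nonlinear solution, to accuracy $K^{r-s}$, by about $K^d$ numbers. For hyperbolic systems it combines Bona–Smith regularization [6], frequency-dependent time intervals [3], Smith's smoothing of coefficients at the square root of the frequency [22], Lax's geometric optics [16], and the angular decomposition of [20], used numerically in [9]. For the Schrödinger equation it combines Bourgain's estimates [7] with a tree expansion as in [11].

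The second part evaluates this description with about $K^{d/2}$ weights. Bit extraction [5, 25] does not suffice, because one value $u(t,x)$ depends on many scattered numbers and each extraction uses the whole budget. We therefore shift and add the numbers while they are still packed, as in Kronecker substitution [14], and unpack only the result.

### 1.1 Outline

Section 2 introduces the equations and three lemmas about their solutions, which are proved in Appendix A. Section 3 develops arithmetic with ReCU networks. Section 4 contains the constructions, the lower bound and Theorem 4.1.

### 1.2 Notations

We write $I=(0,1)$, $\Omega=(0,1)^d$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The operator $P_\lambda$ projects onto the frequencies $\xi\in2\pi\mathbb Z^d$ with $|\xi|\le\lambda$. The symbol $D$ denotes derivatives in all variables, and $D_x$ denotes derivatives in space.

The constructions use a fixed integer $J$ and a sufficiently large integer $\Gamma$, and we put
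$$K=\Gamma^J.$$
Constants in $\lesssim$ and $O(\cdot)$ are independent of $\Gamma$ and of the particular solution. They may depend on the solution class, on $J$, and on fixed orders of derivatives and expansions. We write $X\lessapprox Y$ if $X\lesssim\Gamma^cY$, where $c$ depends only on $d$ and $s$. For large $J$, the factor $\Gamma^c$ is a small power of $K$.

A quantity is *moderate* if it is $O(K^C)$ for some fixed $C$. An error is *negligible* if, for any prescribed $C$, it can be made $O(K^{-C})$ by increasing fixed orders of expansion and precision. A smooth function on a box is *resolved* if
$$|D^\alpha f|\le C_\alpha K^C\Gamma^{-|\alpha|}\quad\text{for all }\alpha,$$
with $C$ independent of $\alpha$. Taylor polynomials of fixed degree approximate such a function, and its derivatives, with negligible error on sets of diameter $O(1)$.

## 2 Evolution equations in Sobolev time-space: definitions and properties

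**Definition 2.1 (Sobolev time-space norm).** For $n,k\in\{0,1\}$ let
$$\|f\|_{W^{n,2}_{k,\infty}}=\sum_{j\le k}\|\partial_t^jf\|_{L^\infty(I,H^n(\Omega))}.$$

This norm dominates the norms $W^{n,p}_{k,q}(I,\Omega)$ of [2] for all $p\le2$ and all $q$.

**Definition 2.2 (Hyperbolic class).** Let $\mathcal O\subset\mathbb R^{d_u}$ be open and let $\mathcal C\subset\mathcal O$ be a compact neighbourhood of $0$. Consider
$$\partial_tu+\sum_{i=1}^dA_i(u)\partial_iu=F(u)\quad\text{on }[0,1]\times\mathbb T^d,\tag{2.1}$$
where $A_i$ and $F$ are smooth on $\mathcal O$, $F(0)=0$ and $A_1(0)\ne0$. We assume:

1. there is a smooth symmetric positive definite $A_0(u)$ such that all $A_0A_i$ are symmetric;
2. the distinct eigenvalues $\kappa_j(u,\xi)$ of $A(u,\xi)=\sum_i\xi_iA_i(u)$ have constant multiplicities for $u\in\mathcal O$ and $\xi\ne0$.

For $s>d/2+2$, let $\mathcal H_{s,B}$ be the set of solutions $u\in C([0,1],H^s)$ with values in $\mathcal C$ and $\sup_t\|u(t)\|_{H^s}\le B$.

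Examples are the compressible Euler equations away from vacuum, after subtracting a constant state, and the equations $\partial_t^2\varphi=\sum g^{ij}(\varphi,D\varphi)\partial_i\partial_j\varphi$ with $g$ positive definite, written as first order systems.

**Lemma 2.1 (Regularization).** *Let $s>d/2+2$ and let $\sigma\ge2$ be the largest integer smaller than $s-d/2$. Let $v$ solve (2.1) on $[t_0,t_1]\subset[0,1]$, with a fixed bound in $H^s$ and values in a fixed compact subset of $\mathcal O$. For large $\lambda$, the solution $v'$ with $v'(t_0)=P_\lambda v(t_0)$ exists on $[t_0,t_1]$ and has values in a fixed compact subset of $\mathcal O$. For $m\ge0$ and $0\le r\le s$,*
$$\|v'(t)\|_{H^{s+m}}\lesssim\lambda^m,\qquad|D^\alpha v'|\lesssim\lambda^{|\alpha|},\qquad\|(v-v')(t)\|_{H^r}\lesssim\lambda^{r-s}.\tag{2.2}$$
*Moreover, $w=v-v'$ satisfies*
$$\partial_tw+\sum_iA_i(v)\partial_iw+Ew=0,\qquad\|v\|_{C^\sigma_{t,x}}+\|E\|_{C^{\sigma-1}_{t,x}}\lesssim1.\tag{2.3}$$

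*Proof.* See Appendix A.1. ∎

Given $\mu\ge1$, we write $f\in\Sigma^m$ if $|D^\alpha f|\lesssim\mu^{m+|\alpha|}$ for every $\alpha$.

**Lemma 2.2 (Geometric optics).** *Let $a$ and $E_0$ be smooth on $[0,1]\times\mathbb R^d$ and $1/\tau$-periodic in $x$. Suppose that $a$ has values in a fixed compact subset of $\mathcal O$, that $|Da|+|D^2a|\lesssim\tau$, and that $D^2a,E_0\in\Sigma^0$. Put*
$$\mathcal L=\partial_t+\sum_iA_i(a)\partial_i+E_0.$$
*For small $\tau$ the following hold, uniformly in $\tau$ and $\mu$.*

*(i) For $\Lambda\ge\mu$ and periodic $z$, let $\|z\|_{m,\Lambda}=\sum_{|\alpha|\le m}\Lambda^{-|\alpha|}\|D_x^\alpha z\|_{L^2}$, with normalized measure on a period cell. Then*
$$\|z(t)\|_{m,\Lambda}\lesssim\|z(0)\|_{m,\Lambda}+\sup_{t'}\|\mathcal Lz(t')\|_{m,\Lambda}.$$

*(ii) For each unit vector $\omega$ there are maps $Y_j$, one for each eigenvalue, with $Y_j-x$ periodic and bounded and $DY_j\in\Sigma^0$, and periodic matrices $b_{j,m,\alpha}\in\Sigma^{2m-|\alpha|}$, with the following property. If $\xi\neq0$ and $\zeta=\xi-|\xi|\omega$ satisfies $|\zeta|\le\mu$, then for every fixed $m_0$ the matrix*
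$$W_\xi=\sum_j\sum_{m\le m_0}\sum_{|\alpha|\le2m}(\mathrm i|\xi|)^{-m}(\mathrm i\zeta)^\alpha\,b_{j,m,\alpha}\,e^{\mathrm i\xi\cdot Y_j}$$
*satisfies $W_\xi(0,x)=e^{\mathrm i\xi\cdot x}\mathrm{Id}$ and*
$$|D^\beta\mathcal LW_\xi|\lesssim\mu\,(\mu^2/|\xi|)^{m_0}(\mu+|\xi|)^{|\beta|}.$$

*Proof.* See Appendix A.2. ∎

We turn to the equation
$$\mathrm i\partial_tu+\Delta u=\pm|u|^2u\quad\text{on }[0,1]\times\mathbb T^d.\tag{2.4}$$
Its local theory is due to Bourgain [7]; see [8, Section 2] for the derivation of the following form from the bilinear Strichartz estimate. For $\sigma>\max(0,d/2-1)$ there are $\theta\in(0,1)$ and Banach spaces $X_\tau\subset C([-\tau,\tau],H^\sigma)$ such that, uniformly in $\tau\le1$, the inclusion is bounded and
$$\|e^{\mathrm it\Delta}f\|_{X_\tau}\lesssim\|f\|_{H^\sigma},\qquad\|\mathcal T(u_1,u_2,u_3)\|_{X_\tau}\lesssim\tau^\theta\prod_{i=1}^3\|u_i\|_{X_\tau}.\tag{2.5}$$
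Here $\mathcal T(u_1,u_2,u_3)=\mp\mathrm i\int_0^te^{\mathrm i(t-t')\Delta}(u_1\bar u_2u_3)(t')\,dt'$. By a solution we mean the strong solution given locally by (2.5) and contraction. It does not depend on $\sigma$.

**Definition 2.3 (Schrödinger class).** Let $\mathcal S_{s,B}$ be the set of solutions of (2.4) with $\sup_{t\in[0,1]}\|u(t)\|_{H^s}\le B$.

Write $e_\xi(t,x)=e^{\mathrm i(\xi\cdot x-|\xi|^2t)}$.

**Lemma 2.3 (Expansion in products of free waves).** *Let $s>r=n+2k\ge d/2-1$ and $J>2/(s-r)$. For $u\in\mathcal S_{s,B}$ and $t_0\in[0,1]$ there is $\tilde u$ with*
$$\sum_{j\le k}\|\partial_t^j(u(t_0+t)-\tilde u(t))\|_{H^n}\lessapprox K^{r-s}\qquad(|t|\le1/\Gamma,\ t_0+t\in[0,1]).$$
*The function $\tilde u$ is a sum of $\lessapprox1$ terms of the form*
$$t^ae^{\mathrm i(\xi_0\cdot x-\omega_0t)}\sum_{|\xi_1|\le CN_1}\cdots\sum_{|\xi_q|\le CN_q}c(\xi_1,\dots,\xi_q)\prod_{\nu=1}^qe_{\xi_\nu}^{\pm1}.\tag{2.6}$$
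*Here $a,q=O(1)$ are nonnegative integers, $|\xi_0|^2+|\omega_0|\lesssim\Gamma^2$, $N_\nu\ge1$ and $N_1\cdots N_q\le K$. The signs are fixed within each term. The coefficients $c$ are moderate, and only they depend on $u$.*

*Proof.* See Appendix A.3. ∎

## 3 Arithmetic with ReCU neural networks

**Definition 3.1.** A *network* $\Phi$ is a sequence of affine maps $T_1,\dots,T_L$. Its realization is
$$\mathrm R(\Phi)=T_L\circ\rho_3\circ\dots\circ\rho_3\circ T_1,$$
where $\rho_j(x)=\max(0,x)^j$ acts componentwise. We write $L(\Phi)$ for the number of layers and $M(\Phi)$ for the number of nonzero matrix and bias entries, called weights. An *architecture* prescribes the dimensions and the entries that may be nonzero.

Complex numbers are treated as pairs of real numbers. The identities
$$x^3=\rho_3(x)-\rho_3(-x),\quad 6x=(x+1)^3-2x^3+(x-1)^3,\quad6x^2=(x+1)^3-(x-1)^3-2$$
show that networks of fixed size realize the identity and the product exactly, for all real inputs. The function
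$$\mathsf H(x)=\tfrac16\sum_{j=0}^3(-1)^j\tbinom3j\rho_3(3x-j)$$
is $0$ for $x\le0$ and $1$ for $x\ge1$. For integers $l,j$, the indicator $[l=j]$ equals $\mathsf H(l-j+1)-\mathsf H(l-j)$.

**Definition 3.2.** A *step* is a network with $O(1)$ inputs, outputs and layers, and with $O(\Gamma)$ weights. A *program* is a fixed sequence of steps acting on $O(1)$ real registers.

We carry the registers by identity layers. Thus a program of $T$ steps is a network with $O(\Gamma T)$ weights and $O(T)$ layers. A *fixed-point number* is a moderate integer multiple of $K^{-C}$, with $C$ a fixed integer. A bounded number of sums and products of such numbers is again of this form.

**Lemma 3.1.** *Each of the following maps is computed by a step.*

1. *For a given integer $m\ge1$, the map $x\mapsto\lfloor x/m\rfloor$ on the real numbers $x\in m\mathbb Z+[0,m-1]$ with $x/m$ moderate.*
2. *For a given $\beta$, the map $l\mapsto\beta^l$ on moderate integers $l\ge0$.*
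3. *A fixed-point approximation of $e^{\mathrm i\theta}$ with negligible error, for fixed-point $\theta$.*

*Proof.* In 1, add a multiple of $m$ so that $0\le x/m<\Gamma^c$. For $e=c-1,\dots,0$, the next base $\Gamma$ digit of the quotient is $\sum_{j=1}^{\Gamma-1}\mathsf H(x-jm\Gamma^e+1)$. Subtract $m\Gamma^e$ times this digit from $x$ and continue.

In 2, compute the digits $l_e$ of $l$ and use $\beta^l=\prod_e\sum_{j<\Gamma}[l_e=j]\beta^{j\Gamma^e}$. For 3, shift $\theta$ to be nonnegative, take $\beta=\exp(\mathrm iK^{-C})$, and round the constants in this formula. ∎

The next lemma is the source of the square root in Theorem 4.1. It combines $Q$ table lookups with one unpacking.

**Lemma 3.2 (Packed superposition).** *Let $Q,V,T$ be moderate positive integers. Let $c_i[j]$, for $1\le i\le Q$ and $0\le j<V$, be given moderate integers, and put $c_i[j]=0$ for $j\ge V$. There is a program with*
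$$O(Q+T+QV/T)$$
*steps which successively reads $Q$ pairs $(a_i,j_i)$ of moderate integers with $0\le j_i<V$, and then successively writes*
$$y_l=\sum_{i=1}^Qa_i\,c_i[j_i+l],\qquad l=0,\dots,T-1.$$

*Proof.* Choose a moderate even integer $\beta$ exceeding $2Q\max|a_i|\max|c_i[j]|$ for all admissible inputs. The program contains the constants
$$C_{i,p}=\sum_{e=0}^{2T-1}c_i[pT+e]\,\beta^{2T-1-e},\qquad0\le p<\lceil V/T\rceil.$$
On reading $(a_i,j_i)$, it decomposes $j_i=p_iT+e_i$ with $0\le e_i<T$. It forms $C_{i,p_i}=\sum_p[p_i=p]C_{i,p}$ and adds $a_i\beta^{e_i}C_{i,p_i}$ to one register. This takes $O(1+V/T)$ steps.

At the end the register holds $\sum_{e<3T}z_e\beta^e$, where $|z_e|<\beta/2$ and $z_{2T-1-l}=y_l$ for $0\le l<T$. After adding $\frac\beta2\sum_{e<3T}\beta^e$, its base $\beta$ digits are $z_e+\beta/2$. We extract them from the top by $3T$ divisions. Each quotient is smaller than $\beta$, so each division is one step. ∎

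By scaling and separating real and imaginary parts, the lemma also applies to complex fixed-point $a_i$ and $c_i[j]$. Reading and writing occur at predetermined moments. Hence a bounded number of such programs can be interleaved, one feeding another, with $O(1)$ registers.

**Definition 3.3.** A map on a finite set of fixed-point inputs has *cost* $S$ if it is computed with negligible error by each of the following:

- a network with $O(1)$ layers and $\lessapprox S$ weights, all moderate;
- a network with $\lessapprox\sqrt S$ weights and layers.

A sum of $\lessapprox1$ maps of cost $S$ has cost $S$. In all our constructions the target enters only through table entries, so the architectures do not depend on it.

For a grid of mesh $h$, with $1/h$ an integer, put $|z|_h^2=h^d\sum_{x\in h\mathbb Z^d\cap\bar\Omega}|z(x)|^2$.

**Lemma 3.3 (From grid values to Sobolev norms).** *Let $1/h\ge\Gamma$ be a moderate integer, and let $v(h\,\cdot)$ be resolved on $[0,1/h]^{d+1}$. Let $\Psi$ be a network, and write $g(hm)=\mathrm R(\Psi)(m)$ for integer vectors $m$. Suppose that $|g(t)-v(t)|_h\le\eta$ at all grid times. Then there is a network $\Phi$ with $L(\Psi)+O(1)$ layers and $O(M(\Psi)+L(\Psi)+\Gamma)$ weights such that*
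$$\|v-\mathrm R(\Phi)\|_{W^{n,2}_{k,\infty}}\lesssim h^{-n-k}\eta+\text{a negligible error}.$$
*The added weights are moderate.*

*Proof.* **Step 1 (Localized polynomials).** Put $z=(t,x)/h$. Let
$$\mathsf B(y)=\tfrac16\sum_{j=0}^4(-1)^j\tbinom4j\rho_3(y+2-j)$$
be the cubic B-spline. It is supported in $[-2,2]$ and its integer translates sum to one.

Fix a large degree $q$. For $m\in\mathbb Z^{d+1}$ put $\bar m_i=\min(\max(m_i,0),1/h-q)$. Let $p_m$ be the tensor polynomial interpolating $g(h\,\cdot)$ on $\bar m+\{0,\dots,q\}^{d+1}$. Consider
$$\sum_mp_m(z)\prod_i\mathsf B(z_i-m_i).\tag{3.1}$$
If $g=v$ on the grid, polynomial reproduction and Taylor's theorem show that (3.1) differs negligibly from $v$ in $C^2$. The contribution of $g-v$ to a derivative of order $j\le2$ is at most $Ch^{-j}\sum_{|m-z|\le C}|(g-v)(hm)|$. At each time, its $L^2(\Omega)$ norm is $O(h^{-j}\eta)$.

**Step 2 (Exact realization).** Apply Lemma 3.1(1), with divisor $16$, to $2y+15/2$. This gives a step $\chi$ such that $\chi(y)=l$ for $|y-8l|\le15/4$, throughout the relevant range. Then
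$$\sum_l\mathsf B(y-8l)=\big(1-\chi(y+1)+\chi(y-1)\big)\,\mathsf B(y-8\chi(y)).\tag{3.2}$$
Indeed, for $|y-8l|\le2$ the first factor is $1$. For $2\le|y-8l|\le15/4$ the second factor vanishes. For $15/4<y-8l<17/4$ the first factor vanishes.

Split (3.1) according to the residue $\kappa$ of $m$ modulo $8$. For each residue, compute $m_i=\kappa_i+8\chi(z_i-\kappa_i)$. Compute $\bar m$ using $\max(l,0)=l\mathsf H(l)$, and form $p_m(z)$ from $(q+1)^{d+1}$ copies of $\Psi$. Multiply by the functions (3.2) at $y=z_i-\kappa_i$. Wherever their product is nonzero, $m$ is the correct integer vector. Hence the network realizes (3.1) exactly. ∎

## 4 Approximations of solutions with deep ReCU neural networks

We first evaluate the two kinds of sums that arise from Section 2. Throughout, $S$ is moderate.

**Lemma 4.1.** *Let $Z\subset\mathbb R^{d+1}$ and $Z'\subset\mathbb R^d$ be closed boxes with moderate integer vertices, each containing at most $V$ integer points. For $0\le p<P$ and $1\le i\le Q$, let*
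$$b_{p,i}:Z\to\mathbb C,\qquad Y_{p,i}:Z\to Z',\qquad G_{p,i}:Z'\to\mathbb C$$
*be uniformly resolved. If $Q^2\le S$ and $PQV\le S$, then*
$$(p,z)\mapsto\sum_{i=1}^Qb_{p,i}(z)\,G_{p,i}(Y_{p,i}(z))$$
*has cost $S$, where $z\in Z$ is given in fixed point with negligible error.*

*Proof.* Tabulate the rounded Taylor coefficients, up to a large fixed order, of all these functions at all integer points. There are $O(S)$ entries.

Round $z$ to an integer point $z_*\in Z$. The Taylor polynomials at $z_*$ give fixed-point values $\tilde b_i,\tilde Y_i$ of $b_{p,i}(z),Y_{p,i}(z)$ with negligible errors. Round $\tilde Y_i$ to an integer point $y_i$, which lies in $Z'$. Up to a negligible error, the required sum is
$$\sum_{i,\alpha}\tilde b_i(\tilde Y_i-y_i)^\alpha\cdot\frac{D^\alpha G_{p,i}(y_i)}{\alpha!}.\tag{4.1}$$
At bounded depth, we select the entries by indicators and treat all $i$ in parallel. This takes $O(\Gamma S)$ moderate weights.

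For the deep network we use Lemma 3.2 twice, with $T$ a large constant multiple of $\lceil\sqrt S\rceil$. The first table has one row. For each $(p,z_*)$, it lists consecutively the $O(Q)$ Taylor coefficients of $b_{p,i},Y_{p,i}$, in order of $i$. In $O(\sqrt S)$ steps the program writes the list belonging to the input.

The second table has rows indexed by $(i,\alpha)$ and columns indexed by $(p,y)$, with entries $D^\alpha G_{p,i}(y)/\alpha!$. As soon as the $O(1)$ coefficients for one $i$ have been written, we compute the multipliers in (4.1) and the column $(p,y_i)$, and pass them to the second program. Its first output is (4.1). It takes $O(Q+T+QPV/T)=O(\sqrt S)$ steps. ∎

**Lemma 4.2.** *Let $\mathcal B\subset\mathbb Z^p$, with $p=O(1)$, be a box with moderate vertices and $S$ points. For any moderate coefficients $c(m)$, the map*
$$(\alpha,\beta)\mapsto\sum_{m\in\mathcal B}c(m)\exp\Big(\mathrm i\sum_{i=1}^p(\alpha_im_i^2+\beta_im_i)\Big)$$
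*on real fixed-point vectors has cost $S$.*

*Proof.* At bounded depth we compute all terms in parallel. For the deep network we proceed in three steps.

**Step 1 (Rows and columns).** Let the sides of $\mathcal B$ have $N_1,\dots,N_p$ points. Let $i$ be the first index with $N_1\cdots N_i\ge\sqrt S$, and put $U=\lceil\sqrt S/(N_{i+1}\cdots N_p)\rceil$. Write $m_i=m_i^0+Ug+l$, where $m_i^0$ is the left endpoint and $0\le l<U$, and extend $c$ by zero.

Put $\nu=(m_1,\dots,m_{i-1},g)$ and $\gamma=(m_{i+1},\dots,m_p)$. Each of $\nu$ and $(\gamma,l)$ takes at most $2\sqrt S$ values. Expanding $m_i^2$ turns the sum into
$$\sum_{\gamma,l}b_{\gamma,l}X_{\gamma,l},\qquad X_{\gamma,l}=\sum_\nu a_\nu\,c(\nu,\gamma,l)\,e^{\mathrm i\theta_\nu l},$$
where $\theta_\nu=2\alpha_i(m_i^0+Ug)$. Each $a_\nu$ and $b_{\gamma,l}$ is a single exponential, computed by one step.

**Step 2 (Turning modulations into shifts).** Put $U'=\Gamma U$. Up to a negligible error, one step decomposes $\theta_\nu\equiv2\pi(j_\nu+\vartheta_\nu)/U'$ modulo $2\pi$, with an integer $0\le j_\nu<U'$ and $0\le\vartheta_\nu<1$. Since $l/U'<1/\Gamma$, a Taylor expansion of fixed order $e_0$ gives
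$$\widehat X_\gamma(y):=\sum_lX_{\gamma,l}e^{2\pi\mathrm ily/U'}=\sum_\nu\sum_{e\le e_0}a_\nu\vartheta_\nu^e\,c_{\nu,e}[\gamma,j_\nu+y]\qquad(0\le y<U'),$$
again up to a negligible error. Here
$$c_{\nu,e}[\gamma,y]=\sum_lc(\nu,\gamma,l)\frac{(2\pi\mathrm il/U')^e}{e!}\exp(2\pi\mathrm ily/U'),\qquad0\le y<2U',$$
does not depend on the input.

Store these numbers, rounded, in row $(\nu,e)$, with one block of length $2U'$ for each $\gamma$. Lemma 3.2, with $T$ equal to the row length, writes all $\widehat X_\gamma(y)$ in $O(\Gamma\sqrt S)$ steps.

**Step 3 (Fourier inversion).** The vector $X$ is a fixed matrix applied to $\widehat X$. Feed $\widehat X$ into a second copy of Lemma 3.2, with all offsets zero and with the rounded columns of this matrix as table rows. It writes all $X_{\gamma,l}$ in $O(\Gamma\sqrt S)$ steps. Multiply each by $b_{\gamma,l}$ and accumulate. ∎

We now treat the hyperbolic system. Each frequency level is restarted as often as a budget of $K^d$ numbers allows. The resulting time intervals are short enough for geometric optics to reach the required accuracy.

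**Lemma 4.3.** *Let $d\ge2$, $s>d/2+2$, $J=(d+1)\ell_*+1$ with $\ell_*\in\mathbb N$, and $h=(K\Gamma^2)^{-1}$. For every $u\in\mathcal H_{s,B}$ there are a function $v$, with $v(h\,\cdot)$ resolved, and a grid function $g$ of cost $K^d$, such that*
$$\|u-v\|_{W^{n,2}_{k,\infty}}\lesssim K^{n+k-s},\qquad|g(t)-v(t)|_h\lessapprox K^{-s}\quad\text{at all grid times}.$$

*Proof.* **Step 1 (Frequency levels).** For $0\le\ell\le\ell_*$ put $\lambda_\ell=K\Gamma^{-\ell}$ and $\tau_\ell=\Gamma^{-1-d\ell}$. Then
$$\lambda_\ell^d/\tau_\ell=\Gamma K^d,\qquad\lambda_\ell\tau_\ell=\Gamma^{(d+1)(\ell_*-\ell)}.\tag{4.2}$$
Divide $[0,1]$ into intervals of length $\tau_\ell$, called intervals of level $\ell$. These partitions are nested. A common endpoint is assigned to the interval on its right.

Let $v=v_0$ solve (2.1) with datum $P_Ku(0)$. By (2.2), $v(h\,\cdot)$ is resolved. By (2.3), $\|\partial_t(u-v)\|_{H^n}\lesssim\|u-v\|_{H^{n+1}}$, so (2.2) also gives the first estimate of the lemma.

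On each interval of level $\ell<\ell_*$, with left endpoint $t_0$, let $v_{\ell+1}$ solve (2.1) with datum $P_{\lambda_{\ell+1}}v_\ell(t_0)$. At any time, Lemma 2.1 is applied through only $\ell_*+1$ nested levels, so all its constants are uniform. With $w_\ell=v_\ell-v_{\ell+1}$,
$$v=v_{\ell_*}+\sum_{\ell<\ell_*}w_\ell.\tag{4.3}$$

**Step 2 (Smoothing the coefficients).** Fix an interval of level $\ell<\ell_*$, and abbreviate $w_\ell,\lambda_\ell,\tau_\ell$ to $w,\lambda,\tau$. Put
$$\mu=(\lambda\tau)^{1/2}/\Gamma\ge1.$$
Pass to the variables $((t-t_0)/\tau,x/\tau)$. The coefficients in (2.3) become $A_i(v_\ell)$ and $\tau E$, where $|D^\alpha v_\ell|\lesssim\tau^{|\alpha|}$ for $|\alpha|\le\sigma$ and $|D^\alpha(\tau E)|\lesssim\tau^{|\alpha|+1}$ for $|\alpha|<\sigma$.

Extend $v_\ell$ and $\tau E$ to times in $[-1,2]$ by a higher order reflection, which preserves these bounds. Convolve at scale $1/\mu$ with a smooth kernel supported in the unit ball, of integral one and with vanishing moments of orders $1,\dots,\sigma$. The results $a$ and $E_0$ satisfy the hypotheses of Lemma 2.2, and
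$$|v_\ell-a|\lesssim\tau^\sigma\mu^{-\sigma},\qquad|\tau E-E_0|\lesssim\tau^\sigma\mu^{1-\sigma}.$$
In the new variables, (2.2) gives $\|w\|_{L^2}\lessapprox\lambda^{-s}$ and $\|D_xw\|_{L^2}\lessapprox\mu^2\lambda^{-s}$. Therefore
$$\|\mathcal Lw\|_{L^2}\lessapprox\tau^\sigma\mu^{2-\sigma}\lambda^{-s}\le\Gamma^{-d\sigma\ell}\lambda^{-s}\le K^{-s}.\tag{4.4}$$
Here we used $\sigma\ge2$ and $d\ge2$, which imply $d\sigma\ge\sigma+2d-2\ge\sigma+1+d/2\ge s$.

Let $f=(P_{\lambda\Gamma}-P_{\lambda/\Gamma})v_\ell(t_0)$, with the projections taken in the original variables. Let $\tilde w$ solve $\mathcal L\tilde w=0$ with datum $f$. By (2.2), the data of $w$ and $\tilde w$ differ by $O(\Gamma^{-m})$ in $L^2$, for every $m$. Lemma 2.2(i) and (4.4) give $\|w-\tilde w\|_{L^2}\lessapprox K^{-s}$.

Lemma 2.2(i) with $\Lambda=\lambda\tau\Gamma$, together with (2.2), gives $\|w-\tilde w\|_{H^m}\lesssim(K\Gamma)^m$ in the original variables. The Sobolev inequality on grid cells gives $|z|_h\lesssim\|z\|_{L^2}+h^m\|z\|_{H^m}$ for $m>d/2$. Since $hK\Gamma=1/\Gamma$, taking $m$ large yields
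$$|w(t)-\tilde w(t)|_h\lessapprox K^{-s}.\tag{4.5}$$

**Step 3 (Grouping by directions).** In the new variables, the frequencies of $f$ satisfy $\Gamma\mu^2<|\xi|\le\Gamma^3\mu^2$. Choose a $(\Gamma^3\mu)^{-1}$-dense set of $\lessapprox\mu^{d-1}$ unit vectors. Assign each frequency $\xi$ to a vector $\omega$ nearest to $\xi/|\xi|$. Then $\big|\xi-|\xi|\omega\big|\le\mu$.

Since $\sum|\hat f(\xi)|\lesssim1$ and $\mu^2/|\xi|\le1/\Gamma$, Lemma 2.2(ii) shows that $\sum_\xi W_\xi\hat f(\xi)$ has a negligible residual in $H^d$. Its datum is $f$. By Lemma 2.2(i) and Sobolev embedding, it differs negligibly from $\tilde w$ in the supremum norm. Grouping terms, it equals
$$\sum_{\omega,j,m,\alpha}b^\omega_{j,m,\alpha}(t,x)\,G^\omega_{m,\alpha}\big(Y_j^\omega(t,x)\big),\tag{4.6}$$
where
$$G^\omega_{m,\alpha}(y)=\sum_{\xi\text{ assigned to }\omega}(\mathrm i|\xi|)^{-m}\big(\mathrm i(\xi-|\xi|\omega)\big)^\alpha\hat f(\xi)e^{\mathrm i\xi\cdot y}.$$

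**Step 4 (Counting).** The functions $b$ and $Y$ on $[0,1]\times[0,1/\tau]^d$ become resolved when all variables are stretched by $\lceil\Gamma\mu\rceil$. The values of $Y$ lie in a ball of radius $O(1/\tau)$.

The frequencies of $G^\omega$ are at most $\Gamma^3\mu^2$ along $\omega$ and at most $\mu$ across it. Hence $G^\omega$ becomes resolved after rotating and stretching these directions by $\Gamma^4\mu^2$ and $\Gamma\mu$, respectively. We absorb this linear map into $Y$.

Each component of (4.6) now has the form required in Lemma 4.1, where $p$ numbers the time intervals and
$$P=1/\tau,\qquad Q\lessapprox\mu^{d-1},\qquad V\lessapprox\mu^{d+1}\tau^{-d}.$$
By (4.2),
$$Q^2\lessapprox K^{d-1},\qquad PQV\lessapprox\mu^{2d}\tau^{-d-1}\le\lambda^d/\tau=\Gamma K^d.$$
One step computes $p$ and the stretched coordinates from the grid index. Thus (4.6), over all intervals of level $\ell$ together, has cost $K^d$.

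Finally, by (2.2), $v_{\ell_*}$ is resolved on each interval of level $\ell_*$ after stretching by $\Gamma\lambda_{\ell_*}$. Since $\lambda_{\ell_*}\tau_{\ell_*}=1$, Lemma 4.1 applies with $Q=1$, $G=1$ and $PV\lessapprox K^d$. Add the levels as in (4.3), take real parts, and use (4.5). ∎

For the remaining statements, let $n,k\in\{0,1\}$ and $B>0$, and assume one of the following.

- **(H)** $\mathcal U=\mathcal H_{s,B}$, with $d\ge2$, $s>d/2+2$ and $r=n+k$.
- **(S)** $\mathcal U=\mathcal S_{s,B}$, with $d\ge1$ and $s>r=n+2k\ge d/2-1$.

The lower bound is a VC-dimension argument of the kind used in [21, 24, 25], applied at time zero.

**Lemma 4.4.** *Suppose that every $u\in\mathcal U$ is within $\epsilon$, in $W^{n,2}_{k,\infty}$, of a network with at most $M\ge2$ weights and at most $L$ layers. The architecture may depend on $u$. Then*
$$\epsilon^{-d/(s-r)}\le C\min\{M^2,\ ML^2+ML\log M\},$$
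*where $C$ depends only on $\mathcal U$.*

*Proof.* We may assume that $\epsilon$ is small.

**Step 1 (A family of solutions).** Fix a real $0\ne\psi\in C_c^\infty(\Omega)$. In case (H) choose a vector $e$ with $A_1(0)e\ne0$, and in case (S) put $e=1$. For $\varsigma\in\{0,1\}^{N^d}$ take the datum
$$cN^{-s}\sum_{m\in\{0,\dots,N-1\}^d}\varsigma_m\psi(Nx-m)e.$$
Its $H^s$ norm is $O(c)$. For small fixed $c$, the local theory gives a solution $u_\varsigma\in\mathcal U$. By the equation,
$$\partial_t^k\partial_1^nu_\varsigma(0,x)=N^{r-s}\sum_m\varsigma_mg_N(Nx-m),$$
where $g_N$ is supported in $\Omega$ and converges uniformly as $N\to\infty$.

For $k=0$ the limit is $c\,\partial_1^n\psi\,e$. For $k=1$ it is $-c\sum_iA_i(0)e\,\partial_i\partial_1^n\psi$ or $\mathrm ic\Delta\partial_1^n\psi$. Taking Fourier transforms shows that it is nonzero. So some real component, possibly with its sign changed, satisfies $g_N\ge2\gamma>0$ on a fixed ball $\Omega_0\subset\Omega$ for large $N$.

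**Step 2 (Sign patterns).** Let $f_\varsigma$ be the same component of the same derivative of the approximating network, at $t=0$. Realizations are $C^2$ and $\partial_t^ku_\varsigma\in C([0,1],H^n)$, so the error bound holds at $t=0$.

For $y\in\Omega_0$, let $\varsigma'_m(y)$ indicate whether $f_\varsigma((y+m)/N)>\gamma N^{r-s}$. Chebyshev's inequality gives
$$\int_{\Omega_0}N^{-d}\#\{m:\varsigma'_m(y)\ne\varsigma_m\}\,dy\le\epsilon^2\gamma^{-2}N^{2(s-r)}\le|\Omega_0|/100$$
if $N=\lfloor c'\epsilon^{-1/(s-r)}\rfloor$ with $c'$ small. Averaging over $\varsigma$, we find one $y$ for which at least half of all $\varsigma$ are within Hamming distance $N^d/50$ of $\varsigma'(y)$. A Hamming ball of this radius has at most $2^{N^d/4}$ elements. Thus at least $2^{3N^d/4-1}$ patterns $\varsigma'(y)$ occur.

**Step 3 (Counting networks).** After deleting unused neurons and setting aside constant realizations, there are $M^{O(M)}$ architectures. For each, the chain rule expresses the derivative in question as a network with $O(M)$ weights and units, $O(L)$ layers, and activations $\rho_1,\rho_2,\rho_3$.

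By [4], networks with $W$ parameters, $U$ units, $L$ layers and fixed piecewise polynomial activations have VC-dimension $O(\min\{WU,\ WL^2+WL\log W\})$. Our classes therefore have VC-dimension at most $V=C\min\{M^2,ML^2+ML\log M\}$. If $N^d\ge V$, Sauer's lemma gives
$$2^{3N^d/4-1}\le M^{CM}(3N^d/V)^V.$$
Since $M\log M\lesssim V$, it follows that $N^d\lesssim V$. ∎

**Theorem 4.1.** *Assume (H) or (S), and let $\delta>0$. There is $c>0$ such that, for every $\epsilon\in(0,1/2)$, there are ReCU architectures $\mathcal A_\epsilon$ and $\mathcal A'_\epsilon$ with*

*(i) $L(\mathcal A_\epsilon)\le c$ and $M(\mathcal A_\epsilon)\le c\,\epsilon^{-\frac d{s-r}-\delta}$;*

*(ii) $M(\mathcal A'_\epsilon)\le c\,\epsilon^{-\frac d{2(s-r)}-\delta}$.*

*For every $u\in\mathcal U$, each of the two architectures contains a network $\Phi$ with*
$$\|u-\mathrm R(\Phi)\|_{W^{n,2}_{k,\infty}}\le\epsilon.$$
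*In (i) the weights are bounded by $\epsilon^{-c}$.*

*Conversely, approximating all of $\mathcal U$ to accuracy $\epsilon$ requires $M\gtrsim\epsilon^{-d/(2(s-r))}$ at any depth, and $M\log M\gtrsim\epsilon^{-d/(s-r)}$ at any fixed depth.*

*Proof.* The converse is Lemma 4.4. For the upper bounds, we claim that error $\lessapprox K^{r-s}$ is attained with $\lessapprox K^d$ moderate weights at bounded depth, and with $\lessapprox K^{d/2}$ weights at unrestricted depth.

In case (H), the claim follows from Lemmas 4.3 and 3.3, since $h^{-n-k}\lessapprox K^r$.

In case (S), choose $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. Let $\tilde u_p$ be given by Lemma 2.3 at $t_0=p/\Gamma$, and put
$$v(t)=\sum_{p=0}^\Gamma\chi(\Gamma t-p)\,\tilde u_p(t-p/\Gamma).$$
Differentiating the cutoffs costs a factor $\Gamma$, so $\|u-v\|_{W^{n,2}_{k,\infty}}\lessapprox K^{r-s}$. All frequencies in (2.6) are $O(K^2)$. Hence $v(h\,\cdot)$ is resolved for $h=K^{-3}$.

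In the integer coordinates of the vectors $\xi_\nu/2\pi$, each multiple sum in (2.6) has a diagonal quadratic phase. After extending $c$ by zero, it runs over a box with $O(K^d)$ points. By Lemma 4.2 it has cost $K^d$. The prefactor in (2.6) takes one step. Each cutoff is resolved in the variable $\Gamma^2t$, so it has cost $\lessapprox1$ by Lemma 4.1. Thus the grid values of $v$ have cost $K^d$, and Lemma 3.3, with negligible $\eta$, proves the claim.

The hidden powers of $\Gamma$ are at most $K^{c_0/J}$, with $c_0=c_0(d,s)$. Consecutive values of $K=\Gamma^J$ have ratio at most $2^J$. Taking the smallest admissible $\Gamma$ for which the error bound is at most $\epsilon$ gives the exponents
$$\frac{d+c_0/J}{s-r-c_0/J}\qquad\text{and}\qquad\frac{d/2+c_0/J}{s-r-c_0/J}.$$
Choose $J$ large in terms of $\delta$. ∎

**Remark 4.1.** The theorem concerns expressivity, not training, and the weights in (ii) have many digits, as in [21, 25]. We have not determined whether $\delta$ can be removed. Shocks and characteristics of variable multiplicity are not covered.

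## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

We use the classical theory of symmetrizable systems [23, Chapter 16]. An $H^{s'}$ solution, with $s'>d/2+1$, continues as long as it stays in a compact subset of $\mathcal O$ and is bounded in $C^1_x$. Under these conditions its $H^{s'}$ norm grows by at most a constant factor on a unit time interval.

Fix a small $\epsilon_0>0$. As long as $\|w\|_{C^1_x}\le\epsilon_0$, the segments from $v$ to $v'$ stay in a compact subset of $\mathcal O$, and the first bound in (2.2) holds. Subtracting the equations gives the equation in (2.3), where $E$ is defined by the mean value formula through
$$Ew=\sum_i(A_i(v)-A_i(v'))\partial_iv'-F(v)+F(v').$$
The $L^2$ energy estimate gives $\|w(t)\|_{L^2}\lesssim\|w(t_0)\|_{L^2}\lesssim\lambda^{-s}$. Interpolation with $H^s$ gives the third bound in (2.2). Taking $d/2+1<r<s$, we get $\|w\|_{C^1_x}\le\epsilon_0/2$ for large $\lambda$. By continuity, these bounds hold on all of $[t_0,t_1]$.

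Sobolev embedding gives $|D_x^\alpha v'|\lesssim\lambda^{|\alpha|}$, and bounds $v$ and $v'$ in $C^\sigma_x$. By repeated use of (2.1), a time-space derivative of order $j$ is a sum of products of space derivatives of total order at most $j$, with coefficients smooth in the solution. This gives the second bound in (2.2). It also bounds $v$ and $v'$ in $C^\sigma_{t,x}$, and hence $E$ in $C^{\sigma-1}_{t,x}$. ∎

### A.2 Proof of Lemma 2.2

For $m=0$, part (i) is the energy estimate with symmetrizer $A_0(a)$. For $m\ge1$, differentiate the equation. We have $|D^\beta A_i(a)|\lesssim\mu^{|\beta|-1}$ for $\beta\ne0$, and $|D^\beta E_0|\lesssim\mu^{|\beta|}$. Hence $\Lambda^{-|\alpha|}\|[D_x^\alpha,\mathcal L]z\|_{L^2}\lesssim\|z\|_{m,\Lambda}$ for $|\alpha|\le m$, and Gronwall's inequality applies. We now prove (ii).

**Step 1 (Rays).** By constant multiplicity, $\kappa_j$ and its spectral projector $\Pi_j$ are smooth for $\xi\ne0$. Let $(X,\Xi)(t,y)$ be the Hamiltonian flow of $\kappa_j(a(t,x),\xi)$ starting at $(y,\omega)$.

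Near $|\xi|=1$, the derivatives of the Hamiltonian of order at most two are bounded, and those involving $x$ are $O(\tau)$. The flow and its variational equations give
$$\Xi=\omega+O(\tau),\qquad D_y\Xi=O(\tau),\qquad D_yX=\mathrm{Id}+O(\tau).$$
Thus $X(t,\cdot)$ has a global inverse $Y=Y_j$, and $Y-x$ is periodic and bounded.

Derivatives of order $q\ge1$ of the Hamiltonian vector field are $O(\mu^{q-1})$. The chain rule, Gronwall's inequality and induction give the same bounds for derivatives of order $q$ of $X$, $\Xi$ and $Y$. In particular, composition with $(t,X)$ or $(t,Y)$ preserves each class $\Sigma^m$.

By Hamilton–Jacobi theory, the solution of
$$\partial_t\phi+\kappa_j(a,\nabla\phi)=0,\qquad\phi(0,x)=\omega\cdot x,$$
has $\nabla\phi=\Xi(t,Y)$. Since $\kappa_j$ is homogeneous of degree one, $\phi$ is constant along rays. Hence $\phi=\phi_j=\omega\cdot Y_j$.

Put $\Pi=\Pi_j(a,\nabla\phi)$ and $\mathcal V=\partial_t+\nabla_\xi\kappa_j(a,\nabla\phi)\cdot\nabla$. Then $\Pi,D\Pi\in\Sigma^0$ and $\mathcal VY=0$. Put also
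$$\mathsf M=\partial_t\phi+A(a,\nabla\phi),\qquad\mathsf M^+=\sum_{j'\ne j}(\kappa_{j'}-\kappa_j)^{-1}\Pi_{j'},$$
with all symbols evaluated at $(a,\nabla\phi)$. Then $\mathsf M^+\in\Sigma^0$, $\mathsf M\Pi=0$ and $\mathsf M\mathsf M^+=1-\Pi$.

**Step 2 (Transport).** Differentiate $(A-\kappa_j)\Pi_j=0$ in $\xi_i$ and multiply on the left by $\Pi_j$. This gives $\Pi A_i\Pi=(\partial_{\xi_i}\kappa_j)\Pi$. Thus, for $p=\Pi p$,
$$\Pi\mathcal Lp=\mathcal Vp+\Theta p,\qquad\Theta=\Pi\Big(\sum_iA_i\partial_i\Pi+E_0\Big)-\mathcal V\Pi\in\Sigma^0.$$
Conversely, suppose that $\mathcal Vp+\Theta p=f$ with $f=\Pi f$ and $p(0)=\Pi p(0)$. Since $\Pi(\mathcal V\Pi)\Pi=0$, the function $z=(1-\Pi)p$ satisfies $\mathcal Vz=-\Pi(\mathcal V\Pi)z$ and $z(0)=0$. Hence $p=\Pi p$.

Let $\mathcal D_j^q$ be the class of matrix amplitudes
$$e^{\mathrm i\zeta\cdot Y_j}\sum_{|\alpha|\le q}(\mathrm i\zeta)^\alpha b_\alpha(t,x),$$
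with $b_\alpha\in\Sigma^{q-|\alpha|}$ periodic and independent of $\zeta$. The operator $\mathcal L$ maps $\mathcal D_j^q$ into $\mathcal D_j^{q+1}$. Solving the transport equation preserves $\mathcal D_j^q$. Indeed, the exponential is constant along rays, and in the coordinates $(t,y)$ each $b_\alpha$ solves a linear ordinary differential equation with coefficient in $\Sigma^0$.

**Step 3 (Recursion).** Put $q_{j,0}=0$. Given the $q_{j,m}$, use Step 2 to find $p_{j,m}=\Pi p_{j,m}$ with
$$\Pi\mathcal Lp_{j,m}=-\Pi\mathcal Lq_{j,m},\qquad p_{j,m}(0)=\Pi\Big(\delta_{m0}e^{\mathrm i\zeta\cdot x}\mathrm{Id}-\sum_{j'}q_{j',m}(0)\Big).$$
Then put $b_{j,m}=p_{j,m}+q_{j,m}$ and $q_{j,m+1}=-\mathsf M^+\mathcal Lb_{j,m}$. All $Y_j$ equal $x$ at time zero, so induction gives $b_{j,m}\in\mathcal D_j^{2m}$. This defines the matrices $b_{j,m,\alpha}$, and
$$W_\xi=\sum_je^{\mathrm i|\xi|\phi_j}\sum_{m\le m_0}(\mathrm i|\xi|)^{-m}b_{j,m}.$$
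At time zero all $\nabla\phi_j$ equal $\omega$, so the projectors sum to the identity. This gives the stated initial value.

By construction, $\mathsf Mb_{j,0}=0$ and $\mathsf Mb_{j,m+1}=-\mathcal Lb_{j,m}$. Since
$$\mathcal L(e^{\mathrm i|\xi|\phi}b)=e^{\mathrm i|\xi|\phi}(\mathrm i|\xi|\mathsf Mb+\mathcal Lb),$$
the sum telescopes to
$$\mathcal LW_\xi=(\mathrm i|\xi|)^{-m_0}\sum_je^{\mathrm i|\xi|\phi_j}\mathcal Lb_{j,m_0}.$$
For $|\zeta|\le\mu$ we have $\mathcal Lb_{j,m_0}\in\Sigma^{2m_0+1}$, which proves the residual bound. ∎

### A.3 Proof of Lemma 2.3

**Step 1 (Truncation).** Use (2.5) with $\sigma=r+1/J$ and $\tau=1/\Gamma$, and put $\gamma=s-r-2/J>0$. Split $f=u(t_0)$ into $f_1=P_\Gamma f$ and $f_N=(P_{2N}-P_N)f$ for $N=\Gamma,2\Gamma,4\Gamma,\dots$. Then $\sum_NN^\gamma\|f_N\|_{H^\sigma}\lesssim1$.

Consider ordered ternary trees $\mathsf T$ whose leaves are labelled by such numbers $N$. Define $U_{\mathsf T}$ by placing $e^{\mathrm it\Delta}f_N$ at the leaves and $\mathcal T$ at the inner nodes. Let $N(\mathsf T)$ be the product of the labels. There are at most $8^m$ unlabelled trees with $m$ inner nodes, so (2.5) gives
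$$\sum_{\mathsf T\text{ with }m\text{ inner nodes}}N(\mathsf T)^\gamma\|U_{\mathsf T}\|_{X_\tau}\lesssim(C\Gamma^{-\theta})^m.\tag{A.1}$$
The sum of all $U_{\mathsf T}$ converges and solves Duhamel's equation, so it equals $u(t_0+\cdot)$.

Fix $m_0\ge Js/\theta$. Let $\tilde u$ be the sum over the trees with $m\le m_0$ and $N(\mathsf T)\le K$. By (A.1), the error in $X_\tau$ is $O(K^{-\gamma})=O(\Gamma^2K^{r-s})$.

If $k=1$, then $\sigma>n+2$, and multiplication of three functions maps $(H^\sigma)^3$ boundedly to $H^n$. For $n=0$ we have $d\le6$ and use $H^2\subset L^6$. For $n=1$ we have $d\le8$ and use $H^2\subset L^4$ and $H^3\subset L^8$. Now
$$\partial_t\mathcal T(u_1,u_2,u_3)=\mathrm i\Delta\mathcal T(u_1,u_2,u_3)\mp\mathrm iu_1\bar u_2u_3.$$
Hence (A.1) also holds for $\sup_t\|\partial_tU_{\mathsf T}\|_{H^n}$, with an additional factor $\Gamma^\theta\le\Gamma$. This proves the error bound.

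**Step 2 (Form of the terms).** We claim that each retained $U_{\mathsf T}$ is a linear combination of functions $t^a\prod_\nu e_{\xi_\nu}^{\pm1}$ with $a\le m$, whose coefficients have moderate $\ell^1$ norm. The factors correspond to the blocks of a partition of the leaves, and $|\xi_\nu|\lesssim\max(\Gamma,N_\nu)$, where $N_\nu$ is the largest label in block $\nu$.

This holds for a leaf, and it is preserved by products and conjugation. Each such function equals $t^ae^{\mathrm i(\xi\cdot x-\omega t)}$, with $\xi=\sum\pm\xi_\nu$ and $\omega\in4\pi^2\mathbb Z$. Its Duhamel integral is
$$e_\xi(t,x)\int_0^t(t')^ae^{\mathrm i(|\xi|^2-\omega)t'}\,dt'.$$
This is the original exponential times a polynomial of degree at most $a+1$, plus a multiple of $e_\xi$. The coefficients are bounded because $|\xi|^2-\omega\in4\pi^2\mathbb Z$. The term $e_\xi$ corresponds to merging all blocks into one. Since $m_0$ is fixed, the claim follows by induction.

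The factors with $N_\nu=1$ multiply to one exponential $e^{\mathrm i(\xi_0\cdot x-\omega_0t)}$, for which there are $O(\Gamma^{d+2})$ possibilities. The other factors satisfy $|\xi_\nu|\lesssim N_\nu$ and $\prod N_\nu\le N(\mathsf T)\le K$. There are $O((\log K)^{2m_0+1})=O(\Gamma)$ choices for their labels, their signs and $a$. Collecting terms gives $O(\Gamma^{d+3})$ expressions of the form (2.6). ∎
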